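\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\ud}{\,\mathrm{d}}

\title{A short existence proof for a mean field game with spatial spillovers,
under an explicit condition on the time horizon}
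\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the existence theorem of Ghilli, Gozzi and Zanco for a
mean field game in which agents move in space and accumulate human capital. The
solution comes from one application of the Schauder--Tychonoff theorem to a map
given by two explicit formulas. The proof works whenever a scalar Riccati
equation does not blow up on the time interval considered. This covers the
horizons of the original theorem, once the Lipschitz constant of the production
function is normalized or included in their bound. The derivative of the
solution at zero human capital is understood as a one-sided lower derivative,
possibly infinite; we show that it cannot in general be required to be finite.
\end{abstract}

\tableofcontents

\section{Introduction}

People learn from those who live near them. An agent who plans ahead will
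therefore choose where to live and how much to invest in human capital by
looking at the distribution of everybody else, and these choices in turn change
that distribution. Mean Field Games (MFGs), introduced in \cite{LL,HMC},
describe this feedback by a backward Hamilton-Jacobi-Bellman (HJB) equation
coupled with a forward Fokker-Planck (FP) equation.

Ghilli, Gozzi and Zanco \cite{GGZ} proposed such a model, in which the state of
an agent is a position $x\in\R$ and a level of human capital $h\ge0$. Several
features keep it outside the standard theory. The diffusion degenerates at
$h=0$, the utility is unbounded and not Lipschitz, and the non-local interaction
term $F(x,\mu)$ is neither bounded nor globally Lipschitz in the distribution
$\mu$. Their main result, \cite[Theorem~4.4]{GGZ}, is the existence of a solution
for small time horizons. The proof treats the value function as a viscosity
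solution and establishes its regularity, shows that the optimal drift is locally
Lipschitz, and solves a McKean-Vlasov equation by a first fixed point argument.
It then proves uniqueness for the FP equation and stability of the value
function and of its gradient, and concludes with a second fixed point argument.

The purpose of this paper is to prove the theorem without these steps. We take
as unknowns a guess $\Phi$ for the interaction term $F(x,\mu(t))$ and a guess $P$
for the vector $(D_xV,hD_hV)$, where $V$ is the solution of the HJB equation.
Once both are frozen, the two equations are solved by formulas: the HJB equation
by a heat potential (Lemma~\ref{lem:R}) and the FP equation by a Girsanov density
(Lemma~\ref{lem:FP}). The formulas return a new pair $(\Phi,P)$, and one fixed
point argument closes the system. Since the map is explicit, no uniqueness result
is needed to define it, and its continuity is a matter of dominated convergence.
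Besides It\^o calculus and basic analysis we use three textbook results:
Girsanov's theorem, the differentiability of the heat potential of a H\"older
function, and the Schauder--Tychonoff theorem. No result of \cite{GGZ} is used.

Our main result is Theorem~\ref{thm:main}. Under the assumptions of
Section~\ref{sec:model} it gives a solution on $[0,T]$ whenever
\begin{equation}\label{eq:T}
  \kappa L m_0\,\bigl(1-e^{-\zeta T}\bigr)<\zeta .
\end{equation}
Here $m_0$ is the initial mean human capital, $\zeta$ is its rate of decay, $L$
is the Lipschitz constant of the production function $f$, and $\kappa$ is the
ratio between the upper and lower bounds of the interaction kernels. In
particular every $T$ is allowed when $\kappa Lm_0\le\zeta$.

The statement in \cite{GGZ} has to be made precise in two respects. First, its
interval of horizons is written without the constant $L$. Condition \eqref{eq:T}
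holds on that whole interval if $L\le27$, and for every $L$ once the constant is
reinstated; some dependence on $L$ is unavoidable for solutions given by the value
function (Remarks~\ref{rem:interval} and \ref{rem:L}). Second, $D_hV$ is required
to be defined also at $h=0$. We allow it to be an infinite lower derivative there,
because for $f(h)=h$ and $m_0>0$ no solution has a finite derivative along that
boundary (Proposition~\ref{prop:boundary}). Its value at $h=0$ does not enter the
equations.

The individual tools are known. The variable $\log h$ is already used in
\cite{GGZ}. The description of the population by a Girsanov density is the weak
formulation of Carmona and Lacker \cite{CL}; their existence theorem requires a
drift bounded uniformly in the measure, and does not concern classical solutions.
Fixed point arguments in which the nonlinear terms are frozen, or the equations
are written in Duhamel form, appear in Ambrose \cite{A}, Cirant, Gianni and
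Mannucci \cite{CGM}, Flandoli, Ghio and Livieri \cite{FGL} and Kobeissi \cite{K}.
The exponential weight in time is Bielecki's classical device. Our contribution
is the choice of unknowns and of an invariant set for which these tools suffice
in the present model.

Section~\ref{sec:model} recalls the model and the notion of solution.
Section~\ref{sec:prelim} contains the three lemmas that we need. In
Section~\ref{sec:MFG} we prove the theorem and then compare it with the statement
in \cite{GGZ}.

\section{The model and the assumptions}\label{sec:model}

We write $\R_+=[0,\infty)$, $\R_{++}=(0,\infty)$ and
$Q=[0,T]\times\R\times\R_+$, with $0<T<\infty$. The space $\sP_2$ consists of the
probability measures on $\R\times\R_+$ with finite second moment, and carries the
$2$-Wasserstein distance. For $\mu\in\sP_2$ we set
$M(\mu)=\int k\,\mu(\mathrm dy,\mathrm dk)$. We work on a stochastic basis
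$(\Omega,\sF,\{\sF_t\},\bP)$ with a two-dimensional Brownian motion $(Z,W)$. The
letter $C$ denotes constants that may change from line to line.

\subsection{The economic model}

Given the distribution $\mu(t)$ of the population, an agent chooses a predictable
velocity $v(t)\in K$ and a predictable investment rate $s(t)\in[0,1]$. Her state
follows
\begin{equation}\label{eq:state}
  \mathrm dx=v\ud t+\epsilon\ud Z,\qquad
  \mathrm dh=\bigl(sf(h)F(x,\mu(t))-\zeta h\bigr)\ud t+\chi h\ud W,
\end{equation}
where
\[
  F(x,\mu)=\frac{\int\eta_1(|x-y|)\,k\,\mu(\mathrm dy,\mathrm dk)}
                {\int\eta_2(|x-y|)\,\mu(\mathrm dy,\mathrm dk)} .
\]
Starting at time $t_0$, she maximizes
\begin{equation}\label{eq:J}
  \bE\int_{t_0}^Te^{-\rho(t-t_0)}
  \Bigl(u_\sigma\bigl(A(x)[(1-s)f(h)]^{1-\gamma}F(x,\mu(t))^\gamma\bigr)-a(v)\Bigr)\ud t,
  \qquad u_\sigma(z)=\frac{z^{1-\sigma}}{1-\sigma}.
\end{equation}

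\begin{assumption}\label{ass:data}
The constants $\epsilon,\chi,\zeta,\rho$ are positive and
$\gamma,\sigma\in(0,1)$. The function $f\colon\R_+\to\R_+$ is $L$-Lipschitz and
$f(0)=0$. The functions $A,\eta_1,\eta_2$ are Lipschitz, with
$0<\underline A\le A\le\overline A$ and $0<\theta\le\eta_i\le\Theta$. The set $K$
is a compact interval containing $0$, and the cost $a\colon K\to\R_+$ is convex
with $a(0)=0$.
\end{assumption}

Costs that take negative values are covered by Remark~\ref{rem:sign}. We set
\[
  \kappa=\Theta/\theta,\qquad \overline B=\max_{v\in K}|v|,\qquad
  \eta=(1-\gamma)(1-\sigma),\qquad \beta=\gamma(1-\sigma).
\]
Thus $\eta,\beta\in(0,1)$, and
\begin{equation}\label{eq:F}
  \kappa^{-1}M(\mu)\le F(x,\mu)\le\kappa M(\mu).
\end{equation}

\subsection{The Mean Field Game system}

The Hamiltonians are $H_0(p)=\sup_{v\in K}\{pv-a(v)\}$ and
\[
  H_1(x,h,\mu,q)=\max_{s\in[0,1]}\Bigl\{\bigl(sf(h)F(x,\mu)-\zeta h\bigr)q
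  +u_\sigma\bigl(A(x)[(1-s)f(h)]^{1-\gamma}F(x,\mu)^\gamma\bigr)\Bigr\}.
\]
The function $H_0$ is $\overline B$-Lipschitz, and $H_0\ge H_0(0)=0$. The system is
\begin{equation}\label{eq:MFG}
\begin{cases}
  -\partial_tV+\rho V=\frac12\epsilon^2D^2_{xx}V+\frac12\chi^2h^2D^2_{hh}V
     +H_0(D_xV)+H_1(x,h,\mu(t),D_hV),\\[2pt]
  \partial_t\mu=\frac12\epsilon^2D^2_{xx}\mu+\frac12\chi^2D^2_{hh}(h^2\mu)
     -\operatorname{div}(B\mu),\\[2pt]
  \mu(0)=\mu_0,\qquad V(T,x,h)=0,\qquad V(t,x,0)=0,
\end{cases}
\end{equation}
with the drift
\begin{equation}\label{eq:B}
  B=\bigl(H_0'(D_xV),\,D_qH_1(x,h,\mu(t),D_hV)\bigr).
\end{equation}
Since $H_1(x,0,\mu,q)=0$ for all $q$, the second component of $B$ is $0$ at
$h=0$, whatever value $D_hV$ has there.

\begin{definition}\label{def:sol}
A pair $V\colon Q\to\R$, $\mu\colon[0,T]\to\sP_2$ is a solution of
\eqref{eq:MFG} if:
\begin{enumerate}
\item the conditions in the last line of \eqref{eq:MFG} hold;
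\item $V\in C^{1,2}((0,T)\times\R\times\R_{++})$, and the first equation holds
  on this set;
\item $V$ is continuous on $Q$;
\item $D_xV$ and $D_hV$ are defined on $Q$, where $D_hV(t,x,0)$ means the lower
  right derivative, with values in $[-\infty,+\infty]$;
\item for all $\psi\in C_c^\infty(Q)$ and $t\in[0,T]$,
\begin{multline}\label{eq:weak}
  \int\psi(t,\cdot)\ud\mu(t)-\int\psi(0,\cdot)\ud\mu_0\\
  =\int_0^t\!\!\int\Bigl(\partial_t\psi+\tfrac12\epsilon^2D^2_{xx}\psi
   +\tfrac12\chi^2h^2D^2_{hh}\psi+B\cdot D\psi\Bigr)\ud\mu(\tau)\ud\tau .
\end{multline}
\end{enumerate}
\end{definition}

This is \cite[Definition~2.3]{GGZ}, with the meaning of $D_hV$ at $h=0$ specified.

\begin{assumption}\label{ass:H0}
We have $\mu_0\in\sP_2$ and $H_0\in C^1(\R)$.
\end{assumption}

We write $m_0=M(\mu_0)$. The measure $\mu_0$ may charge the line $\{h=0\}$. The
further hypotheses of \cite{GGZ} ($f$ increasing, $\eta_i\in C^2_b$, $H_0'$
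locally Lipschitz) will not be needed.

\begin{remark}\label{rem:sign}
The sign of $a$ is not stated in \cite{GGZ}, but $a\ge0$ is what makes the value
function vanish at $h=0$. The proof of Theorem~\ref{thm:main} uses it only
through $H_0(0)=0$. If $a$ takes negative values, one applies that proof to
$H_0-H_0(0)$ and adds $H_0(0)(1-e^{-\rho(T-t)})/\rho$ to $V$. The result solves
the system, with this function of $t$ as its value at $h=0$.
\end{remark}

\section{Preliminary results}\label{sec:prelim}

\subsection{The Hamilton-Jacobi-Bellman equation}

\subsubsection{The Hamiltonian in the variable $hD_hV$}

We introduce the generator of the uncontrolled dynamics and a scaled gradient,
\[
  \sL=\tfrac12\epsilon^2D^2_{xx}+\tfrac12\chi^2h^2D^2_{hh}-\zeta hD_h,
  \qquad \bD=(D_x,\,hD_h).
\]
Let $\hat f(h)=f(h)/h\in[0,L]$ for $h>0$, and $\hat f(0)=0$. For $\varphi\ge0$
and $p=(p_1,p_2)\in\R^2$ put
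\begin{gather*}
  \ell(x,h,\varphi)=\frac{A(x)^{1-\sigma}f(h)^\eta\varphi^\beta}{1-\sigma},\\
  \sH(x,h,\varphi,p)=H_0(p_1)+\max_{s\in[0,1]}
  \bigl\{s\hat f(h)\varphi p_2+(1-s)^\eta\ell(x,h,\varphi)\bigr\}.
\end{gather*}
Then $H_0(p_1)+H_1(x,h,\mu,q)=\sH(x,h,F(x,\mu),(p_1,hq))-\zeta hq$. Hence the HJB
equation and the drift \eqref{eq:B} take the form
\begin{gather}
  -\partial_tV+\rho V-\sL V=\sH\bigl(x,h,F(x,\mu(t)),\bD V\bigr),\label{eq:HJB}\\
  B=\bigl(b_1,(b_2-\zeta)h\bigr),\qquad
  b=D_p\sH\bigl(x,h,F(x,\mu(t)),\bD V\bigr).\label{eq:b}
\end{gather}

\begin{lemma}\label{lem:H}
\begin{enumerate}
\item The function $\sH$ is locally H\"older continuous on $\{h>0\}$. For each
  $R\ge0$ there is $C_R>0$ such that $|\sH|\le C_R(|p|+h^\eta)$ when
  $\varphi\le R$.
\item The gradient $D_p\sH$ exists everywhere, is Borel, and is continuous in
  $(\varphi,p)$ for each $(x,h)$. Moreover $|D_{p_1}\sH|\le\overline B$ and
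  $0\le D_{p_2}\sH\le L\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The expression in braces is locally H\"older on $\{h>0\}$, uniformly in $s$,
so its maximum is too. The bound follows from $|H_0(p_1)|\le\overline B|p_1|$ and
$f(h)\le Lh$.

2. Only the maximum needs attention. If $f(h)\varphi>0$, the expression in braces
is strictly concave in $s$. Its maximizer $\bar s$ is then unique, and hence
continuous in $(\varphi,p_2)$. A difference quotient of the maximum in $p_2$ lies
between the values of $\bar s\hat f(h)\varphi$ at the two endpoints, so the
derivative is $\bar s\hat f(h)\varphi\in[0,L\varphi]$. If $f(h)\varphi=0$, the
maximum vanishes for all $p_2$. Continuity at $\varphi=0$ follows from the bound
$L\varphi$. Finally, $D_p\sH$ is Borel as a limit of difference quotients.
\end{proof}

\subsubsection{The equation with a given right-hand side}

For $\lambda>0$ and a scalar or vector function $G$ on $Q$, let
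$\|G\|_\lambda\in[0,\infty]$ be the infimum of the constants $c$ such that
\[
  |G(t,x,h)|\le c\,e^{\lambda(T-t)}h^\eta\qquad\text{on }Q.
\]
For $0<\tau\le T$ let $\Gamma(\tau,\cdot)$ be $e^{-\rho\tau}$ times the Gaussian
density of $\bigl(\epsilon Z(\tau),\,\chi W(\tau)-(\zeta+\chi^2/2)\tau\bigr)$.
Differentiating this density gives
\begin{equation}\label{eq:Gamma}
  \int_{\R^2}|D_\xi^j\Gamma(\tau,\xi)|\,e^{|\xi_2|}\ud\xi\le C\tau^{-j/2},
  \qquad j=0,1,2 .
\end{equation}
We define the potential
\begin{equation}\label{eq:R}
  \sR G(t,x,h)=\int_0^{T-t}\!\!\int_{\R^2}\Gamma(\tau,\xi)\,
  G(t+\tau,x+\xi_1,he^{\xi_2})\ud\xi\ud\tau .
\end{equation}
We call a function on $Q$ \emph{H\"older in space} if, for some exponent, it is
locally H\"older continuous in $(x,h)\in\R\times\R_{++}$, uniformly in $t$.

\begin{lemma}\label{lem:R}
Let $G\in C(Q)$ with $\|G\|_\lambda<\infty$, and let $V=\sR G$.
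\begin{enumerate}
\item $V$ is continuous on $Q$, $V(T,\cdot)=0$ and $|V|\le Ch^\eta$. The gradient
  $\bD V$ exists for $h>0$. Extended by $0$ at $h=0$, it is given by
  \begin{equation}\label{eq:DR}
    \bD V(t,x,h)=-\int_0^{T-t}\!\!\int_{\R^2}D_\xi\Gamma(\tau,\xi)\,
    G(t+\tau,x+\xi_1,he^{\xi_2})\ud\xi\ud\tau,
  \end{equation}
  and $\|\bD V\|_\lambda\le C_*\lambda^{-1/2}\|G\|_\lambda$, with $C_*$
  independent of $\lambda$ and $G$.
\item $\bD V$ is H\"older in space. When $\|G\|_\lambda$ stays bounded, the
  functions $\bD V$ are equicontinuous at every point of $Q$.
\item If $G$ is H\"older in space, then
  $V\in C^{1,2}((0,T)\times\R\times\R_{++})$ and $-\partial_tV+\rho V-\sL V=G$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $h>0$ we use the variable $z=(x,\log h)$. In this variable $\bD$ is the
ordinary gradient, $\sL$ is elliptic with constant coefficients, and the inner
integral in \eqref{eq:R} is $\int\Gamma(\tau,z'-z)G(t+\tau,z')\ud z'$.

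1. We have
\[
  |G(t+\tau,x+\xi_1,he^{\xi_2})|\le
  \|G\|_\lambda\,e^{\lambda(T-t)}h^\eta\,e^{-\lambda\tau}e^{|\xi_2|}.
\]
Together with \eqref{eq:Gamma}, this gives the claims on $V$ by dominated
convergence and allows us to differentiate the kernel under the integral sign.
The last estimate follows from
$\int_0^\infty e^{-\lambda\tau}\tau^{-1/2}\ud\tau=\sqrt{\pi/\lambda}$.

2. Extend $G$ by zero outside $0\le t\le T$, and $\Gamma$ by zero outside
$0<\tau\le T$. For $t,t+\alpha\in[0,T]$ and $\delta\in\R^2$, a translation in
\eqref{eq:DR} gives
\begin{multline*}
  |\bD V(t+\alpha,z+\delta)-\bD V(t,z)|\\
  \le\|G\|_\lambda\,e^{\lambda T}h^\eta\int_\R\!\int_{\R^2}
  |D_\xi\Gamma(\tau-\alpha,\xi-\delta)-D_\xi\Gamma(\tau,\xi)|\,
  e^{|\xi_2|}\ud\xi\ud\tau .
\end{multline*}
The double integral tends to $0$ as $(\alpha,\delta)\to0$, because translations
are continuous in $L^1(e^{|\xi_2|}\mathrm d\xi\,\mathrm d\tau)$. This proves
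equicontinuity where $h>0$; at $h=0$ it follows from the bound in item~1. If
$\alpha=0$ and $|\delta|\le1$, then by \eqref{eq:Gamma} the inner integral is at
most
\[
  C\min\{\tau^{-1/2},|\delta|\tau^{-1}\}\le C|\delta|^{1/2}\tau^{-3/4}.
\]
Integration over $0<\tau\le T$ gives the H\"older property.

3. In the variables $(T-t,z)$, the function $V$ is the heat potential of $G$ for
a parabolic operator with constant coefficients. We use the following classical
fact \cite[Chapter~1, Theorem~12]{Fr}. If a source is continuous, locally
H\"older in $z$ uniformly in time, and $O(e^{c|z|^2})$ for every $c>0$, then its
potential is $C^{1,2}$ and solves the equation with that source. The growth
condition holds here because $|G|\le Ce^{\eta z_2}$.
\end{proof}

\subsection{The Fokker-Planck equation}

In this subsection we assume \eqref{eq:T}. It says that the solution
\[
  m(t)=\frac{\zeta m_0e^{-\zeta t}}{\zeta-\kappa Lm_0(1-e^{-\zeta t})}
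  \qquad\text{of}\qquad m'=(\kappa Lm-\zeta)\,m,\quad m(0)=m_0,
\]
exists on $[0,T]$. Let $\sB$ be the set of Borel maps $b\colon Q\to\R^2$ with
\[
  |b_1|\le\overline B,\qquad 0\le b_2(t,x,h)\le\kappa L\,m(t).
\]
Enlarging the stochastic basis if necessary, take an $\sF_0$-measurable pair
$(x_0,h_0)$ with law $\mu_0$. The uncontrolled state is
\[
  x_t=x_0+\epsilon Z(t),\qquad h_t=h_0\,e^{\chi W(t)-(\zeta+\chi^2/2)t}.
\]
For $b\in\sB$, evaluated along $(t,x_t,h_t)$, set
\[
  \sE^b=\exp\Bigl(\int_0^T\frac{b_1}{\epsilon}\ud Z+\int_0^T\frac{b_2}{\chi}\ud W
  -\frac12\int_0^T\Bigl(\frac{b_1^2}{\epsilon^2}+\frac{b_2^2}{\chi^2}\Bigr)\ud t\Bigr).
\]
Since $b$ is bounded, Girsanov's theorem \cite[Section~3.5]{KS} applies:
$\bP^b=\sE^b\bP$ is a probability that agrees with $\bP$ on $\sF_0$, and under it
\[
  Z^b(t)=Z(t)-\int_0^t\frac{b_1}{\epsilon}\ud\tau,\qquad
  W^b(t)=W(t)-\int_0^t\frac{b_2}{\chi}\ud\tau
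\]
form a two-dimensional $\{\sF_t\}$-Brownian motion. Therefore
\begin{equation}\label{eq:SDE}
  \mathrm dx_t=b_1\ud t+\epsilon\ud Z^b,\qquad
  \mathrm dh_t=(b_2-\zeta)h_t\ud t+\chi h_t\ud W^b .
\end{equation}
Let $\mu^b(t)$ be the law of $(x_t,h_t)$ under $\bP^b$, and let
\begin{equation}\label{eq:Fb}
  F^b(t,x)=F(x,\mu^b(t))
  =\frac{\bE[\sE^b\,\eta_1(|x-x_t|)\,h_t]}{\bE[\sE^b\,\eta_2(|x-x_t|)]} .
\end{equation}

\begin{lemma}\label{lem:FP}
Assume \eqref{eq:T} and let $b\in\sB$.
\begin{enumerate}
\item $\mu^b\in C^{1/2}([0,T];\sP_2)$, $\mu^b(0)=\mu_0$, and $\mu^b$ satisfies
  \eqref{eq:weak} with $B=(b_1,(b_2-\zeta)h)$.
\item $0\le F^b(t,x)\le\kappa m(t)$ and, with $C$ independent of $b$,
  \[
    |F^b(t,x)-F^b(t',x')|\le C\bigl(|t-t'|^{1/2}+|x-x'|\bigr).
  \]
\item If $b^n\in\sB$ and $b^n\to b$ pointwise, then $F^{b^n}\to F^b$ pointwise.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $b_2$ gives
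\[
  h_t\le h_0\exp\Bigl(\int_0^t(\kappa Lm-\zeta)\ud\tau\Bigr)\,
  e^{\chi W^b(t)-\chi^2t/2},
\]
and $W^b$ is independent of $h_0$ under $\bP^b$. Using the equation for $m$, and
then \eqref{eq:SDE} for the increments, we obtain, uniformly in $b$,
\begin{equation}\label{eq:moments}
  \bE^b[h_t]\le m(t),\qquad \bE^b[h_t^2]\le C,\qquad
  \bE^b\bigl[|x_t-x_{t'}|^2+|h_t-h_{t'}|^2\bigr]\le C|t-t'| .
\end{equation}

1. This follows from \eqref{eq:moments} and It\^o's formula for
$\psi(t,x_t,h_t)$ under $\bP^b$.

2. The first claim follows from \eqref{eq:F} and \eqref{eq:moments}. Between
$(t,x)$ and $(t',x')$, the numerator and the denominator in \eqref{eq:Fb} change
by at most
\[
  C\,\bE^b\bigl[(1+h_t)(|x-x'|+|x_t-x_{t'}|)+|h_t-h_{t'}|\bigr]
  \le C\bigl(|t-t'|^{1/2}+|x-x'|\bigr),
\]
by the Cauchy-Schwarz inequality. The numerator is bounded and the denominator
is at least $\theta$, so the quotient satisfies the same estimate.

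3. By It\^o's isometry and dominated convergence, $\sE^{b^n}\to\sE^b$ in
probability. The drifts are uniformly bounded, so the densities are bounded in
$L^4(\bP)$ and therefore converge in $L^2(\bP)$. Since $h_t\in L^2(\bP)$, we can
pass to the limit in \eqref{eq:Fb}.
\end{proof}

\section{Solution to the Mean Field Game}\label{sec:MFG}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data} and \ref{ass:H0} hold, and let $T$ satisfy
\eqref{eq:T}. Then \eqref{eq:MFG} has a solution $(V,\mu)$ in the sense of
Definition~\ref{def:sol}. Moreover $\mu\in C^{1/2}([0,T];\sP_2)$, and
$|V|+|D_xV|+h|D_hV|\le Ch^\eta$ for $h>0$.
\end{theorem}

\begin{proof}
\emph{Step 1: the map.} Let $R=\kappa\max_{[0,T]}m$ and $\lambda=(2C_*C_R)^2$,
with the constants of Lemmas~\ref{lem:H} and \ref{lem:R}. Locally uniform
convergence makes $C([0,T]\times\R)\times C(Q;\R^2)$ a Fr\'echet space, in which
\[
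  \sC=\bigl\{(\Phi,P):\ 0\le\Phi(t,x)\le\kappa m(t),\ \ \|P\|_\lambda\le1\bigr\}
\]
is nonempty, closed and convex. For $(\Phi,P)\in\sC$ define on $Q$
\[
  G=\sH(x,h,\Phi,P),\qquad b=D_p\sH(x,h,\Phi,P).
\]
By Lemma~\ref{lem:H}, $b\in\sB$ and $\|G\|_\lambda\le2C_R$. The function $G$ is
continuous where $h>0$, and this bound makes it continuous at $h=0$ as well. We
can thus define
\[
  \Psi(\Phi,P)=\bigl(F^b,\ \bD\sR G\bigr).
\]

\emph{Step 2: invariance and compactness.} By Lemmas~\ref{lem:FP} and
\ref{lem:R},
\[
  0\le F^b(t,x)\le\kappa m(t),\qquad
  \|\bD\sR G\|_\lambda\le2C_*C_R\lambda^{-1/2}=1 .
\]
So $\Psi(\sC)\subset\sC$. By item~2 of the same two lemmas $\Psi(\sC)$ is
equicontinuous, and by the Arzel\`a-Ascoli theorem it is relatively compact.

\emph{Step 3: continuity.} Let $(\Phi^n,P^n)\to(\Phi,P)$ in $\sC$. By
Lemma~\ref{lem:H}, $G^n\to G$ and $b^n\to b$ pointwise. Then
$\bD\sR G^n\to\bD\sR G$ pointwise by dominated convergence in \eqref{eq:DR}, and
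$F^{b^n}\to F^b$ pointwise by Lemma~\ref{lem:FP}. By equicontinuity the
convergence is locally uniform.

\emph{Step 4: conclusion.} The Schauder--Tychonoff theorem says that a continuous
map of a nonempty closed convex subset of a Fr\'echet space into itself, with
relatively compact image, has a fixed point \cite[Theorems~3.20 and 5.28]{Ru}.
Let $(\Phi,P)$ be a fixed point of $\Psi$, and set $V=\sR G$ and $\mu=\mu^b$. Then
\[
  \Phi(t,x)=F(x,\mu(t)),\qquad P=\bD V .
\]
Hence $\Phi$ is Lipschitz in $x$ and $P$ is H\"older in space, so that $G$ is
H\"older in space by Lemma~\ref{lem:H}. By Lemma~\ref{lem:R}, $V$ is a classical
solution of \eqref{eq:HJB}, is continuous on $Q$, vanishes at $t=T$ and at $h=0$,
and obeys the stated bound. Its first derivatives in space exist wherever $h>0$,
and $D_xV=0=P_1$ at $h=0$. Finally $b$ is the function in \eqref{eq:b}, so
Lemma~\ref{lem:FP} gives $\mu(0)=\mu_0$, the regularity of $\mu$, and
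\eqref{eq:weak} with the drift \eqref{eq:B}.
\end{proof}

The existence proof is complete. The rest of the section relates the theorem to
the statement in \cite{GGZ}.

\begin{remark}[The time horizon]\label{rem:interval}
If $m_0=0$, then \eqref{eq:T} holds for every $T$. Otherwise, the horizons
admitted in \cite[Theorem~4.4 and (41)]{GGZ} are those with
\[
  12\,(g^2T^2+\chi^2T)\le\log r,\qquad
  g=\zeta+2\kappa\sqrt{2K_1},\qquad r=\frac{K_1}{3\,\bE[h_0^2]},
\]
where $K_1$ is any constant larger than
$3\bE[x_0^2+h_0^2]+3\overline B^2+12\epsilon$. Since
$g^2\ge8\kappa^2K_1\ge24\kappa^2m_0^2r$ and $\log r\le r/e$, every such $T$
satisfies
\[
  \kappa m_0T\le(288e)^{-1/2}<1/27 .
\]
As $1-e^{-\zeta T}\le\zeta T$, condition \eqref{eq:T} follows for all $L\le27$.

The constant $g$ comes from an estimate in which $f(h)F$ is bounded by $2Fh$, so
a normalization of $L$ is implicit in it. One can always arrange $L=1$, since
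replacing $(f,\eta_1,A)$ by $(f/L,L\eta_1,L^{1-2\gamma}A)$ leaves the system
unchanged and only alters the bounds on $\eta_1$ and $A$. Alternatively one can
write $\kappa L$ for $\kappa$ in $g$, and then the computation above gives
\eqref{eq:T} for every $L$.
\end{remark}

\begin{remark}[The value function]\label{rem:value}
If $a$ is continuous, the function $V$ of Theorem~\ref{thm:main} is the value
function of \eqref{eq:state}--\eqref{eq:J} for the flow $\mu$. Both vanish at
$h=0$. For $h>0$, It\^o's formula and the HJB equation show that $V$ dominates
the payoff of every control; the stochastic integrals are martingales because
$|\bD V|\le Ch^\eta$. Equality holds for the feedback $v=H_0'(D_xV)$, $s=\bar s$,
with $\bar s=0$ where $f(h)F=0$. In the variables $(x,\log h)$ the corresponding
state equation has bounded Borel drift and constant nondegenerate diffusion, so
it has a strong solution by \cite{Ve}.
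\end{remark}

\begin{remark}[The horizon must depend on $L$]\label{rem:L}
Fix $T>0$ and $\mu_0$ with $m_0>0$, and take $f(h)=Lh$ and $\eta_1=\eta_2=A=1$.
For large $L$ there is no solution of the kind sought in \cite{GGZ}, that is,
with $\mu\in C([0,T];\sP_2)$ and $V$ the value function.

Suppose there is one, and write $M(t)=M(\mu(t))=F(x,\mu(t))$. The drift of $h$ is
at least $-\zeta h$, so testing \eqref{eq:weak} with cutoffs of $h$ gives
$M\ge m_0e^{-\zeta T}$. The choice $v=0$ is optimal, and $V=w(t)h^\eta$ by
scaling. The control $s=0$ shows that $w\ge cL^\eta$ on $[0,T/2]$, with $c>0$
independent of $L$. The maximizer $\bar s$ in $H_1$ depends only on $t$, and on
$[0,T/2]$
\[
  (1-\bar s)^{1-\eta}
  =\min\Bigl\{1,\frac{L^{\eta-1}M^{\beta-1}}{(1-\sigma)w}\Bigr\}\le\frac CL .
\]
So $\bar s\ge1/2$ there when $L$ is large. The same test functions give
$M'=(\bar sLM-\zeta)M$, hence $(1/M)'\le-L/2+\zeta e^{\zeta T}/m_0$ on $[0,T/2]$.
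For large $L$ this forces $1/M(T/2)<0$, which is impossible.
\end{remark}

We finally turn to item~4 of Definition~\ref{def:sol}.

\begin{proposition}\label{prop:boundary}
Let Assumptions~\ref{ass:data} and \ref{ass:H0} hold.
\begin{enumerate}
\item Suppose that \eqref{eq:T} holds and that
  $f(h)^\eta/h\to\Lambda\in[0,\infty]$ as $h\downarrow0$. Then there is a solution
  for which $\lim_{h\downarrow0}V(t,x,h)/h$ exists in $[0,\infty]$ for all
  $(t,x)$. The limit is finite if $\Lambda$ is finite.
\item If $f(h)=h$ and $m_0>0$, there is no solution for which this limit exists
  and is finite for all $(t,x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. If $m_0=0$, take $V=0$ and $\mu=\mu^b$ with $b=0$. Let $m_0>0$. Then $\Phi>0$
at the fixed point, because $h_t>0$ on $\{h_0>0\}$. If $\Lambda=\infty$, the
inequality $G\ge\ell(x,h,\Phi)$ and Fatou's lemma in \eqref{eq:R} give
$V/h\to\infty$ for $t<T$, while $V=0$ at $t=T$.

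If $\Lambda<\infty$, then $f(h)^\eta\le Ch$ on $\R_+$. The proofs of
Lemmas~\ref{lem:H} and \ref{lem:R} and of Theorem~\ref{thm:main} then hold
unchanged with the weight $h$ in place of $h^\eta$, and give $|P|+|G|\le Ch$. We
have $H_0'(0)=0$, since $H_0$ is minimal at $0$, and $\hat f(h)\to0$ as
$h\downarrow0$. Therefore $G/h\to\Lambda A^{1-\sigma}\Phi^\beta/(1-\sigma)$, and
dominated convergence in \eqref{eq:R} gives a finite limit for $V/h$.

2. Suppose that $(V,\mu)$ is such a solution. Choose a test function $\psi(x,h)$
with $0\le\psi\le h$ and $\int\psi\ud\mu_0>0$. By \eqref{eq:weak} the map
$t\mapsto\int\psi\ud\mu(t)$ is continuous. By \eqref{eq:F}, $F(x,\mu(t))$ is then
bounded away from $0$ for $t$ in some interval $[0,t_1]$. Taking $v=s=0$ in the
Hamiltonians, we find $c>0$ such that
\begin{equation}\label{eq:super}
  -\partial_tV+\rho V-\sL V\ge c\,h^\eta
  \qquad\text{on }(0,t_1)\times\R\times\R_{++}.
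\end{equation}
The closed sets $\{(t,x):|V(t,x,h)|\le Nh\text{ for all }h\le1\}$,
$N\in\mathbb N$, cover $[0,t_1]\times\R$. By Baire's theorem one of them contains
a nonempty open set $U\subset(0,t_1)\times\R$. The functions
$\delta^{-\eta}V(t,x,\delta h)$ also satisfy \eqref{eq:super}, because $\sL$
commutes with dilations of $h$. Since $\eta<1$, they tend to $0$ uniformly on
$U\times(1,2)$ as $\delta\downarrow0$. Passing to the limit in the sense of
distributions gives $0\ge ch^\eta$ on that set, a contradiction.
\end{proof}

\end{document}
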